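# An Optimal Randomized Algorithm for Incremental–Decremental Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incremental–decremental maximization, a ground set is converted element by element from an old technology to a new one. Each intermediate state is compared with the best state that has the same number of converted elements. For monotone submodular utilities, Disser, Klimm, Lutz and Strubberg achieved the competitive ratio $1+\frac{\mathrm e}{\mathrm e-1}\approx2.582$, showed that no deterministic algorithm is better than $2$, and asked for better randomized algorithms. We give a randomized polynomial-time algorithm with ratio $\frac{\mathrm e}{\mathrm e-1}+\varepsilon\approx1.582+\varepsilon$. This is best possible with polynomially many value queries, even if the old technology has no value. We also improve their bound for utilities of curvature $c$ and generic submodularity ratio $\gamma$ to $(1+c)/\gamma$.

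## 1 Introduction

A network that is being converted to a new standard has to stay in service during the conversion. Its converted and unconverted parts then operate side by side, and the order of conversion determines how useful the network is at each stage.

Disser, Klimm, Lutz and Strubberg [8] model this as follows. A set $E$ of $n$ elements is given, with value oracles for two monotone functions $h,g\colon2^E\to\mathbb R_{\ge0}$. If $S$ is the converted set and $S^{\mathrm c}:=E\setminus S$, the utility is
$$f(S):=h(S)+g(S^{\mathrm c}).$$
A solution is an ordering $(e_1,\dots,e_n)$ of $E$, with prefixes $S_k:=\{e_1,\dots,e_k\}$. Let $\mathrm{OPT}_k:=\max\{f(S):|S|=k\}$. A possibly randomized algorithm is *$\rho$-competitive* if
$$\rho\,\mathbb E[f(S_k)]\ge\mathrm{OPT}_k\qquad\text{for all }k\in\{1,\dots,n\}.$$

The case $g\equiv0$ is incremental maximization, where the greedy algorithm has ratio $\frac{\mathrm e}{\mathrm e-1}$ for submodular $h$. With a second function, one element may be needed both at the start and at the end of the ordering. This forces ratio $2$ on deterministic algorithms, whatever their running time [8]. We show that, for randomized polynomial-time algorithms, the second function does not change the best possible ratio.

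### 1.1 Our Results

The main theorem of [8] gives the ratio $\frac1\gamma\bigl(1+c\frac{\mathrm e^c}{\mathrm e^c-1}\bigr)$ for functions of curvature $c$ and generic submodularity ratio $\gamma$ (see Definition 3). For submodular functions this yields $1+\frac{\mathrm e}{\mathrm e-1}$. Our main result removes the additive $1$.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm that is $\bigl(\frac{\mathrm e}{\mathrm e-1}+\varepsilon\bigr)$-competitive for all monotone submodular $g,h\colon2^E\to\mathbb R_{\ge0}$.*

The constant is optimal. For every fixed $\varepsilon>0$, a $(1-1/\mathrm e+\varepsilon)$-approximation for monotone submodular maximization under a cardinality constraint needs exponentially many value queries, even with randomization [15, 20]. That problem is the special case with $g\equiv0$ and a single $k$.

Theorem 1 requires submodularity. As a warm-up, we improve the bound of [8] for every pair of parameters.

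**Theorem 2.** *There is a deterministic polynomial-time algorithm that, given $\gamma\in(0,1]$, is $\frac{1+c}{\gamma}$-competitive for all monotone $g,h$ with curvature at most $c\in[0,1]$ and generic submodularity ratio at least $\gamma$.*

Table 1 compares the bounds.

| | upper bound of [8] | this paper | lower bound |
|---|---|---|---|
| submodular, randomization allowed | $1+\frac{\mathrm e}{\mathrm e-1}\approx2.582$ | $\frac{\mathrm e}{\mathrm e-1}+\varepsilon$ (Thm 1) | $\frac{\mathrm e}{\mathrm e-1}\approx1.582$ [15, 20] |
| general, deterministic | $\frac1\gamma\bigl(1+c\frac{\mathrm e^c}{\mathrm e^c-1}\bigr)$ | $\frac{1+c}\gamma$ (Thm 2) | $\frac2{2-c}$ and $\frac23+\frac1{3\gamma}$ [8] |

*Table 1. Competitive ratios of polynomial-time algorithms.*

### 1.2 Related Work

The closest work is that of Disser et al. [8]. Their double-greedy algorithm builds the ordering from both ends, in the spirit of Buchbinder et al. [4], and they show that its ratio for submodular functions is exactly $1+\frac{\mathrm e}{\mathrm e-1}$. They also turn any $\rho$-competitive incremental algorithm into a randomized $2\rho$-competitive incremental–decremental one. With the greedy algorithm [16], this gives $3.164$. Bienkowski et al. [3] recently reached $\rho\approx1.373$ in the incremental framework of Bernstein et al. [1], using optimal solutions of every size. This gives $2.746$, without a bound on the running time. We know of no published improvement on the bounds of [8].

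Our proofs use several known ideas. Subsampling to protect a greedy algorithm against non-monotonicity appears in Feldman, Harshaw and Karbasi [10]. A cap of $1-1/\mathrm e$ on inclusion probabilities appears in the measured continuous greedy algorithm [11]. Filmus and Ward [12] optimize an auxiliary function defined by random subsets, and Sviridenko, Vondrák and Ward [19] study sums of submodular and linear functions. Marginal vectors go back to Edmonds [9].

Our prices are based on a truncation of Owen's formula for the Shapley value [17]. Inequality (5) below is analogous to the deletion bound of Graur et al. [14]. We round by ordered pivotal sampling [6, 7, 18] and analyze it with the convexity argument of Calinescu et al. [5].

## 2 A Simple Deterministic Algorithm

Write $\varphi(e\mid S):=\varphi(S\cup\{e\})-\varphi(S)$ for a set function $\varphi$, and $a(X):=\sum_{e\in X}a_e$ for a vector $a$. Adding a nonnegative constant to $f$ preserves competitiveness, so we assume $h(\emptyset)=g(\emptyset)=0$. Let
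$$A:=h(E),\qquad B:=g(E).$$
Exchanging $g$ and $h$ corresponds to reversing the ordering. We may therefore assume $A\ge B$, and also $A>0$. The case $k=n$ is trivial.

**Definition 3** ([2, 13]). A monotone function $\varphi$ has *curvature* at most $c$ and *generic submodularity ratio* at least $\gamma$ if
$$(1-c)\,\varphi(e\mid S)\le\varphi(e\mid T)\le\gamma^{-1}\varphi(e\mid S)\qquad\text{for all }S\subseteq T\subseteq E\setminus\{e\}.$$

The *marginal vector* of $\varphi$ for an ordering has entries $\varphi(e\mid E_{<e})$, where $E_{<e}$ is the set of elements before $e$.

**Lemma 4.** *Let $\varphi$ be as in Definition 3, with $\varphi(\emptyset)=0$, and let $a$ be a marginal vector of $\varphi$. Then $\gamma a(X)\le\varphi(X)\le a(X)+c\,a(X^{\mathrm c})$ for all $X\subseteq E$.*

*Proof.* We have $\varphi(X)=\sum_{e\in X}\varphi(e\mid X\cap E_{<e})\ge\gamma a(X)$ and $a(E)-\varphi(X)=\sum_{e\notin X}\varphi(e\mid X\cup E_{<e})\ge(1-c)a(X^{\mathrm c})$. ∎

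The algorithm computes an arbitrary marginal vector $b$ of $g$. For $i=1,\dots,n$, it chooses $e_i\notin S_{i-1}$ to maximize $h(e\mid S_{i-1})-\gamma b_e$.

*Proof of Theorem 2.* Let $a$ be the marginal vector of $h$ for the computed ordering. Fix $S=S_k$ and a set $O$ of size $k$. Since $a(S)=h(S)$, Lemma 4 gives
$$M:=\gamma^{-1}a(S)+b(S^{\mathrm c})\le\gamma^{-1}f(S).$$
It suffices to show $f(O)\le(1+c)M$.

Match $O\setminus S$ bijectively to $S\setminus O$. If $o$ is matched to $e_i$ and $X\supseteq S$, the greedy choice gives
$$h(o\mid X)\le\gamma^{-1}h(o\mid S_{i-1})\le\gamma^{-1}a_{e_i}-b_{e_i}+b_o.$$
Hence both $h(S\cup O)-h(S)$ and $a(O\setminus S)$ are at most $R:=\gamma^{-1}a(S\setminus O)-b(S\setminus O)+b(O\setminus S)$. Moreover,
$$a(S\cap O)+R+b(O^{\mathrm c})=a(S\cap O)+\gamma^{-1}a(S\setminus O)+b(S^{\mathrm c})\le M.\tag{1}$$

Suppose first that $a_e\ge\gamma b_e$ for all $e\in S$. Curvature gives $h(S\cup O)-h(O)\ge(1-c)a(S\setminus O)$, so $h(O)\le a(S\cap O)+c\,a(S\setminus O)+R$. Add $g(O^{\mathrm c})\le b(O^{\mathrm c})+c\,b(O)$. By (1) and $b(S\cap O)\le\gamma^{-1}a(S\cap O)$,
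$$f(O)\le M+c\bigl(a(S\setminus O)+b(O)\bigr)\le(1+c)M.$$

Otherwise, $a_{e_i}<\gamma b_{e_i}$ for some $i\le k$. Every $e\notin S$ then satisfies $\gamma a_e\le h(e\mid S_{i-1})<\gamma b_e$, so $B\le A=a(E)\le M$. By Lemma 4 and (1),
$$f(O)\le(1-c)\bigl(a(O)+b(O^{\mathrm c})\bigr)+c(A+B)\le(1-c)M+2cM.\qquad∎$$

## 3 A Randomized Algorithm

From now on, $g$ and $h$ are monotone and submodular. Then $f$ is submodular and $0\le f\le A+B$. Put $\alpha:=1-1/\mathrm e$.

The algorithm again selects elements greedily for $h$ and charges prices for the loss in $g$. However, a selected element goes to the front of the ordering only with some probability $r\le\alpha$. The remaining probability preserves value for $g$ and leaves elements available for the other end. Our bound for a single greedy run falls slightly short of $\alpha$. We close the gap by coupling two runs through a surcharge and using one of them at random.

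Let $X(p)$ contain each element of $X$ independently with probability $p$. The *multilinear extension* $\hat\varphi(x)$ is the expectation of $\varphi$ on a set that contains each $e$ independently with probability $x_e$. For submodular $\varphi$, the mixed second derivatives of $\hat\varphi$ are nonpositive and the pure ones vanish. Thus its partial derivatives are non-increasing in each coordinate, it is concave along nonnegative directions, and it is convex along directions $\mathbf 1_e-\mathbf 1_{e'}$ [5].

It will be enough to construct a chain of sets. Every chain is understood to contain $\emptyset$ and $E$.

**Lemma 5.** *Given a chain, one can compute in polynomial time an ordering such that*
$$f(S_k)\ge(1-w)f(X)+wf(Y)$$
*whenever $X,Y$ belong to the chain, $w\in[0,1]$, and $k=(1-w)|X|+w|Y|$.*

*Proof.* Take an ordering in which all sets of the chain are prefixes, and let $a$ be its marginal vector for $f$. By submodularity, $f(X)\ge B+a(X)$ for all $X$, with equality on the chain. Sort $E$ by non-increasing $a_e$. Then $\mathbf 1_{S_k}$ maximizes $a^\top x$ over all $x\in[0,1]^E$ with coordinate sum $k$. Compare with $x=(1-w)\mathbf 1_X+w\mathbf 1_Y$. ∎

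In particular, $\mathrm{OPT}_k\ge(1-\frac kn)B+\frac knA\ge\max\{B,A/n\}$ for $k\ge1$.

We first assume that expectations can be evaluated exactly. Appendix A.2 replaces them by estimates.

### 3.1 Greedy Selection with Prices

Fix $r\in(0,\alpha]$, and let $s:=1-r$ and $\Lambda:=\ln(1/s)\le1$. The function $h_r(X):=\mathbb E[h(X(r))]$ is monotone and submodular.

A *run* starts from $D_0=\emptyset$ and uses price vectors $0\le p^0\le p^1\le\cdots$. In step $j\ge1$, it computes
$$\tau_j:=\max\bigl(\{0\}\cup\{h_r(e\mid D_{j-1})-p^j_e:e\notin D_{j-1}\}\bigr).$$
If $\tau_j>0$, it *picks* a maximizer $d_j$, pays $q_j:=p^j_{d_j}$, and sets $D_j:=D_{j-1}\cup\{d_j\}$. Otherwise, $q_j:=0$ and $D_j:=D_{j-1}$.

The sequence $(\tau_j)$ is non-increasing, so the run ends with the set $D:=D_n$. For $t=j+\phi$ with integer $j\ge0$ and $\phi\in[0,1)$, let
$$x_t:=(1-\phi)\mathbf 1_{D_j}+\phi\mathbf 1_{D_{j+1}}.$$

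**Lemma 6.** *Let $O\subseteq E$ and $P_j:=s\sum_{d_i\in D_j\setminus O}q_i-p^j(O\setminus D_j)$. If $t=j+\phi\ge|O|\Lambda/r$, then*
$$\hat h(rx_t)\ge r\,h(O)+(1-\phi)P_j+\phi P_{j+1}.$$

*Proof.* Let $a_i:=h_r(D_i)-h_r(D_{i-1})=\tau_i+q_i$. For every $\ell$, monotonicity and submodularity give
$$h(O)\le h_r(D_\ell)+\sum_{o\in O}\mathbb E[h(o\mid D_\ell(r))].$$
For $o\notin D_\ell$, the summand is $h_r(o\mid D_\ell)/r$. For $o=d_i\in D_\ell$, it is $\frac sr h_r(o\mid D_\ell\setminus\{o\})\le\frac sr a_i$. Therefore
$$r\,h(O)\le r\sum_{d_i\in D_\ell\setminus O}a_i+\sum_{d_i\in D_\ell\cap O}a_i+\sum_{o\in O\setminus D_\ell}h_r(o\mid D_\ell).\tag{2}$$

Let
$$\lambda:=\max\bigl(\{0\}\cup\{h_r(o\mid D_j)-p^j_o:o\in O\setminus D_j\}\bigr).$$
By submodularity, $\lambda\le\tau_i$ for $1\le i\le j$. Draw $U$ uniformly from $[s,1]$ and set $\tau:=\lambda/U$. Then $\tau\ge\lambda$ and $\mathbb E[\tau]=\lambda\Lambda/r$. Let $\ell$ be the number of indices $i\le j$ with $\tau_i>\tau$. Every $o\in O\setminus D_\ell$ satisfies
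$$h_r(o\mid D_\ell)\le\tau+p_o^{\min\{\ell+1,j\}}.$$
This follows from the greedy rule if $\ell<j$, and from the definition of $\lambda$ if $\ell=j$.

We bound the expected contribution of each element to the right side of (2).

- Let $d_i\in D_j\setminus O$. Since $\Pr[\tau<\tau_i]\le(1-\lambda/\tau_i)/r$, its expected contribution is at most $\tau_i-\lambda+rq_i=a_i-\lambda-sq_i$.
- Let $d_i\in D_j\cap O$. It contributes at most $\max\{\tau,\tau_i\}+q_i\le\tau+a_i-\lambda$, which has expectation $a_i-\lambda+\lambda\Lambda/r$.
- Let $o\in O\setminus D_j$. Its expected contribution is at most $p^j_o+\lambda\Lambda/r$.

If $\lambda>0$, then $|D_j|=j$. Summing therefore gives
$$r\,h(O)\le h_r(D_j)-P_j+\lambda\bigl(|O|\Lambda/r-j\bigr)\le h_r(D_j)-P_j+\phi\lambda.\tag{3}$$

Let $y:=(p^{j+1}-p^j)(O\setminus D_j)$. The greedy rule gives $\lambda\le\tau_{j+1}+y$. The difference $P_{j+1}-P_j$ equals $q_{j+1}-y$ if step $j+1$ picks an element of $O$, and $sq_{j+1}-y$ otherwise. Hence
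$$\lambda+P_{j+1}-P_j\le a_{j+1}.\tag{4}$$
Since $\hat h(rx_t)=h_r(D_j)+\phi a_{j+1}$, the claim follows from (3) and (4). ∎

### 3.2 Two Coupled Runs

We derive the prices from $\hat g$ on the diagonal. Let $N(u):=\hat g(u\mathbf 1)$ and $g_e(u):=\partial_e\hat g(u\mathbf 1)$. Each $g_e$ is nonnegative and non-increasing, and $N'=\sum_eg_e$. Define
$$\mu_e:=g_e(s),\qquad\Delta_e:=\int_s^1g_e(u)\,du,\qquad J_e:=\int_s^1\frac{g_e(u)}u\,du.$$
For $m\in[s^2,s]$, and with $y^+:=\max\{y,0\}$, define
$$\theta(m):=s+m\Lambda,\qquad\psi(m):=\int_s^\infty\Bigl(\frac mu-s\Bigr)^+du=m\ln\frac m{s^2}-m+s^2.$$

**Lemma 7.** *For all $m\in[s^2,s]$, $X,O\subseteq E$ and $e\in E$:*

*(a)* $\hat g(\mathbf 1-r\mathbf 1_X)\ge N(s)+\Delta(X^{\mathrm c})$;

*(b)* $N(s)-(s-m)\mu(O)+mJ(O^{\mathrm c})\ge\alpha\,g(O^{\mathrm c})+(\theta(m)-\alpha)B$;

*(c)* $mJ_e\le\min\bigl\{\Delta_e,\ \frac{1+s}2\Delta_e+\frac14\psi(m)\mu_e,\ s\Delta_e+\psi(m)\mu_e\bigr\}$.

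*Proof.* (a) Start at $s\mathbf 1$ and raise the coordinates in $X^{\mathrm c}$ together to $1$. When they have value $u$, the point is at most $u\mathbf 1$. The partial derivative for $e$ is then at least $g_e(u)$.

(b) Concavity along nonnegative directions and monotonicity of the partial derivatives give
$$u\,g(O^{\mathrm c})\le\hat g(u\mathbf 1_{O^{\mathrm c}})\le N(u)-u\sum_{o\in O}g_o(u).\tag{5}$$
It follows that
$$\frac d{du}\frac{N(u)}u\le\frac1u\Bigl(\sum_{e\notin O}g_e(u)-g(O^{\mathrm c})\Bigr).$$
Integrating over $[s,1]$ yields $B+\Lambda g(O^{\mathrm c})\le N(s)/s+J(O^{\mathrm c})$. At $u=s$, (5) gives $g(O^{\mathrm c})\le N(s)/s-\mu(O)$. Add these two inequalities with weights $m$ and $s-m$. This shows that the left side of (b) is at least
$$mB+(\theta(m)-m)\,g(O^{\mathrm c}).$$
As $g(O^{\mathrm c})\le B$, it remains to check that $\theta(m)-m=s-m(1-\Lambda)$ is at most $\alpha$. This is clear for $s\le\alpha$. For $s>\alpha$, we have $\Lambda<1/2$, so the expression is at most $s-s^2/2\le1/2$.

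(c) The first bound follows from $m\le s$. For every $\kappa>0$, the inequalities $0\le g_e(u)\le\mu_e$ on $[s,1]$ give
$$mJ_e-\kappa\Delta_e\le\mu_e\int_s^\infty(m/u-\kappa)^+\,du.$$
Taking $\kappa=s$ proves the third bound. For the second, convexity of $1/u$ and $m\le s$ give
$$\frac mu-\frac{1+s}2\le\frac12\Bigl(\frac m{2u-s}-s\Bigr)\qquad\text{for }u\ge s.$$
The positive part of the right side integrates to $\psi(m)/4$. ∎

**Definition 8.** A triple $(r,m,\zeta)$ with $r\in(0,\alpha]$ is *admissible* if, for $\delta:=s-m$,
$$0\le\zeta\le\delta,\qquad m-\zeta\ge s^2,\qquad\psi(m)\le s(\delta+\zeta/2),\qquad\psi(m-\zeta)\le s\delta.$$

The triple $(r,s^2\mathrm e^r,0)$ is always admissible: we have $s\mathrm e^r\le1$ and $\psi(m)=mr-m+s^2=s\delta$. Appendix A.1 checks the three other triples that we use.

> **Algorithm** twin-greedy
>
> **Input:** $h$, $g$, and an admissible triple $(r,m,\zeta)$.
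>
> 1. Start two runs, both with prices $p^0_e=\Delta_e+\delta\mu_e$.
> 2. For $j=1,\dots,n$, perform step $j$ of run 1 and then step $j$ of run 2. Whenever a run picks $e$, immediately raise the price of $e$ in the other run by $\zeta\mu_e$.
> 3. Return the two sequences of picked elements.

Let $V^i(t):=\hat f(rx_t)$, where $x_t$ belongs to run $i$. The next proposition does not use $A\ge B$, so it also applies with $g$ and $h$ exchanged.

**Proposition 9.** *For all $O\subseteq E$, $t\ge|O|\Lambda/r$ and $i\in\{1,2\}$,*
$$\tfrac12\bigl(V^1(t)+V^2(t)\bigr)\ge\alpha f(O)+(r-\alpha)A+(\theta(m)-\alpha)B,\tag{6}$$
$$V^i(t)\ge\alpha f(O)+(r-\alpha)A+(\theta(m-\zeta)-\alpha)B.\tag{7}$$

*Proof.* For run $i$, let $W^i_j:=P_j+\hat g(\mathbf 1-r\mathbf 1_{D_j})$. By Lemma 6 and multilinearity,
$$V^i(j+\phi)\ge r\,h(O)+(1-\phi)W^i_j+\phi W^i_{j+1}.$$
Also $r\,h(O)\ge\alpha h(O)+(r-\alpha)A$. It remains to bound $W^i_j$ for arbitrary $j$.

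By Lemma 7(a), $W^i_j\ge N(s)+\sum_e\kappa^i_e$, where the sets and prices of run $i$ define
$$\kappa^i_e:=\begin{cases}0&\text{if }e\in O\cap D_j,\\ \Delta_e-p^j_e&\text{if }e\in O\setminus D_j,\\ s\cdot(\text{price paid for }e)&\text{if }e\in D_j\setminus O,\\ \Delta_e&\text{otherwise.}\end{cases}$$
A surcharge applies only to elements that the other run has picked. If both runs pick an element, the later one pays the surcharge. This gives the following lower bounds on $\frac12(\kappa^1_e+\kappa^2_e)$.

| picked within $j$ steps by | $e\in O$ | $e\notin O$ |
|---|---|---|
| neither run | $-\delta\mu_e$ | $\Delta_e$ |
| exactly one run | $-\frac12(\delta+\zeta)\mu_e$ | $\frac{1+s}2\Delta_e+\frac12s\delta\mu_e$ |
| both runs | $0$ | $s\Delta_e+s(\delta+\zeta/2)\mu_e$ |

Since $\zeta\le\delta$, all entries for $e\in O$ are at least $-(s-m)\mu_e$. Since $\psi(m)\le s(\delta+\zeta/2)\le2s\delta$, Lemma 7(c) shows that all entries for $e\notin O$ are at least $mJ_e$. Lemma 7(b) now gives (6).

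For a single run, let $\bar m:=m-\zeta$. If $e\in O$, then $\kappa^i_e\ge-(\delta+\zeta)\mu_e=-(s-\bar m)\mu_e$. If $e\notin O$, then
$$\kappa^i_e\ge\min\{\Delta_e,\ s\Delta_e+s\delta\mu_e\}\ge\bar mJ_e,$$
by Lemma 7(c) and $\psi(\bar m)\le s\delta$. Lemma 7(b) for $\bar m$ gives (7). ∎

### 3.3 Rounding a Run

A random set $Q$ *dominates* $x\in[0,1]^E$ if $\mathbb E[\varphi(Q)]\ge\hat\varphi(x)$ for every submodular $\varphi\colon2^E\to\mathbb R$. Applying this to $\pm|Q|$ and $-|Q|^2$ shows that then
$$\mathbb E|Q|=x(E)\qquad\text{and}\qquad\operatorname{Var}|Q|\le n/4.\tag{8}$$

Given a run, extend its picks to an ordering $d_1,\dots,d_n$ of $E$. *Pivotal sampling with rate $z\in(0,1)$* starts from the vector $Z=z\mathbf 1$ and processes $d_1,\dots,d_n$ in turn.

When $d_i$ is processed, at most one earlier element $y$ has a fractional value. If there is one, move $Z$ in direction $\pm(\mathbf 1_y-\mathbf 1_{d_i})$ until one of the two values is integral. The sign is chosen at random so that the expected move is zero. At the end, a remaining fractional value is set to $1$ with probability equal to that value, and to $0$ otherwise.

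Let $L$ be the set of elements with final value $1$. Let $Q_k$ consist of the first $k$ elements of $L\cap D$, or all of them if there are fewer.

**Lemma 10.** *The set $L$ dominates $z\mathbf 1$, and $|L\cap D|$ equals $z|D|$ rounded up or down. For every integer $k\ge0$, the set $Q_k$ dominates $zx_{k/z}$.*

*Proof.* Each move has mean zero and follows a direction along which $\hat\varphi$ is convex. Thus $\mathbb E[\hat\varphi(Z)]$ never decreases, which proves the first claim. After $d_j$ is processed, the first $j$ values sum to $zj$ and at most one is fractional. Integral values never change. This proves the second claim.

Since $\varphi(\,\cdot\cap D_j)$ is submodular, $L\cap D_j$ dominates $z\mathbf 1_{D_j}$. This proves the last claim if $k\ge z|D|$ or if $k/z$ is an integer.

Otherwise, $k/z=j+\phi<|D|$ with $0<\phi<1$. After $d_j$ is processed, $D_j$ contains a set $I$ of $k-1$ elements of value $1$ and an element $y$ of value $1-\phi z$. By convexity, the random vector
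$$Z':=\mathbf 1_I+(1-\phi z)\mathbf 1_y+\phi z\mathbf 1_{d_{j+1}}$$
satisfies $\mathbb E[\hat\varphi(Z')]\ge\hat\varphi(zx_{k/z})$.

The next move gives value $1$ to $y$ or $d_{j+1}$, because $1-\phi z+z>1$. Thus $Q_k=I\cup\{y\}$ if $y\in L$, and $Q_k=I\cup\{d_{j+1}\}$ otherwise. As $Z$ is a martingale, the first event has conditional probability $1-\phi z$. Convexity along $\mathbf 1_y-\mathbf 1_{d_{j+1}}$ gives $\mathbb E[\varphi(Q_k)]\ge\mathbb E[\hat\varphi(Z')]$. ∎

## 4 The Competitive Ratio

The construction of the ordering depends on $\beta:=B/A\in[0,1]$. We use the identity
$$\tfrac12\bigl(\min\{V^1,Y\}+\min\{V^2,Y\}\bigr)=\min\Bigl\{\tfrac{V^1+V^2}2,\tfrac{V^1+Y}2,\tfrac{V^2+Y}2,Y\Bigr\}.\tag{9}$$
For small $\beta$, it is enough to build the front of the ordering.

**Proposition 11.** *If $\beta\le1/2$, twin-greedy and pivotal sampling yield an ordering with $\mathbb E[f(S_k)]\ge\alpha\,\mathrm{OPT}_k$ for all $k$.*

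*Proof.* Run twin-greedy with $(r,m,\zeta)=(\alpha,1-2/\mathrm e,0.055)$. Choose one of the two runs uniformly at random and round it with rate $r$. We apply Lemma 5 to the chain $Q_0\subseteq Q_1\subseteq\cdots$, with at most one further set specified below.

Fix $1\le k<n$ and write $V^i:=V^i(k/r)$. We claim that, conditioned on choosing run $i$,
$$\mathbb E[f(S_k)]\ge\min\{V^i,A\}.\tag{10}$$
Let $K:=r|D|$. If $k\le K$, then $|Q_k|=k$ and Lemma 10 proves (10). Suppose $k>K$. Then $Q_k=L\cap D$ and $\mathbb E[f(L\cap D)]\ge V^i$. If $K$ is an integer, this set has fixed size, and interpolation between it and $E$ proves (10).

Otherwise, let $\phi:=K-\lfloor K\rfloor$. After $D$ is processed, it contains a set $I$ of $\lfloor K\rfloor$ elements of value $1$ and an element $y$ of value $\phi$. The event $y\in L$ has probability $\phi$ and is independent of $(I,y)$. Put $f_0:=\mathbb E[f(I)]$ and $f_1:=\mathbb E[f(I\cup\{y\})]$. Then $(1-\phi)f_0+\phi f_1\ge V^i$. There are two ways to extend the chain when $y\notin L$.

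- Add $I\cup\{y\}$. This set then always belongs to the chain, so $\mathbb E[f(S_k)]\ge\min\{f_1,A\}$.
- Add $E\setminus\{y\}$. By submodularity, its value is at least $A-f(y\mid I)$. Conditioned on $y\notin L$, interpolation between $I$ and this set gives expected value at least $\min\{f_0,A+f_0-f_1\}=\min\{f_1,A\}+f_0-f_1$. Overall, $\mathbb E[f(S_k)]\ge\min\{f_1,A\}+(1-\phi)(f_0-f_1)$.

Use the first option if $f_1\ge f_0$ and the second otherwise. This choice does not depend on $k$, and it proves (10).

For our parameters, $\Lambda=1$ and $\theta(m)=\alpha$. Proposition 9 gives
$$\tfrac12(V^1+V^2)\ge\alpha\,\mathrm{OPT}_k\qquad\text{and}\qquad V^i\ge\alpha\,\mathrm{OPT}_k-0.055B\ge\alpha\,\mathrm{OPT}_k-0.03A.$$
Since $\mathrm{OPT}_k\le\frac32A$, we also have $A\ge\alpha\,\mathrm{OPT}_k+0.05A$. Apply (9) with $Y=A$. ∎

For larger $\beta$, the end of the ordering matters as well. We fill it with elements that the front has rejected.

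**Proposition 12.** *If $\beta>1/2$, two applications of twin-greedy and pivotal sampling yield an ordering with $\mathbb E[f(S_k)]\ge(\alpha-100/\sqrt n)\,\mathrm{OPT}_k$ for all $k$.*

| $\beta$ | $(r,m,\zeta)$ | $\sigma_1\ge$ | $\sigma_2\ge$ | $\sigma_3\ge$ |
|---|---|---|---|---|
| $(0.5,0.78]$ | $(\alpha,1-\frac2{\mathrm e},0.055)$ | $0$ | $-0.055\beta$ | $0.2998-0.3244\beta$ |
| $(0.78,0.9]$ | $(0.54,0.375,0.055)$ | $0.1190\beta-0.0922$ | $0.0763\beta-0.0922$ | $0.2642-0.2635\beta$ |
| $(0.9,1]$ | $(0.54,0.36,0)$ | $0.1074\beta-0.0922$ | $0.1074\beta-0.0922$ | $0.2642-0.2635\beta$ |

*Table 2. Parameters for Proposition 12 and bounds on the quantities in (12).*

*Proof.* Run twin-greedy with the triple from Table 2. Choose one run uniformly at random and round it with rate $r$, obtaining $L$ and the sets $Q_k$.

Next, let $s':=\mathrm e^{-s}$, $r':=1-s'$ and $m':=(s')^2\mathrm e^{r'}$. For both values of $r$ in the table, $s-r'\ge0.06$. Run twin-greedy with $g$ and $h$ exchanged and with the admissible triple $(r',m',0)$. The objective of this instance is $f'(X):=f(X^{\mathrm c})$. Round its first run, whose path we denote by $x'_t$, independently with rate $z':=r'/s$. This gives sets $Q'_\ell$.

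Put $T_\ell:=Q'_\ell\setminus L$ and apply Lemma 5 to the chain
$$Q_0\subseteq\dots\subseteq Q_n\subseteq T_n^{\mathrm c}\subseteq\dots\subseteq T_0^{\mathrm c}.$$

For submodular $\varphi$, the expression $\varphi(Q'_\ell\setminus L)$ is submodular in either set when the other is fixed. The two sets are independent. Applying Lemma 10 to each in turn shows that $T_\ell$ dominates $sz'x'_{\ell/z'}=r'x'_{\ell/z'}$.

Fix $1\le k<n$. Let $V^i:=V^i(k/r)$ and $Y:=\hat{f'}\bigl(r'x'_{(n-k)/z'}\bigr)$. We claim that, conditioned on choosing run $i$,
$$\mathbb E[f(S_k)]\ge\min\{V^i,Y\}-50A/\sqrt n.\tag{11}$$
For $k\le K:=r|D|$, this follows from Lemma 10. For $k>K$, put $Q:=Q_k=L\cap D$ and $T:=T_{n-k}$. Then $\mathbb E[f(Q)]\ge V^i$, $\mathbb E[f(T^{\mathrm c})]\ge Y$, and $|Q|\le k\le n-|T|$. Choose a random $W\in[0,1]$ and a constant $w\in[0,1]$ with
$$k=(1-W)|Q|+W(n-|T|)=(1-w)K+w(n-\mathbb E|T|).$$
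Subtracting the two expressions gives
$$(W-w)(n-K-\mathbb E|T|)=W\bigl(|T|-\mathbb E|T|\bigr)-(1-W)\bigl(|Q|-K\bigr).$$
We have $\bigl||Q|-K\bigr|\le1$ and $n-K-\mathbb E|T|\ge(s-r')n\ge0.06n$. By (8),
$$\mathbb E|W-w|\le\frac{1+\sqrt n/2}{0.06n}\le\frac{25}{\sqrt n}.$$
Lemma 5 and $0\le f\le2A$ give $f(S_k)\ge(1-w)f(Q)+wf(T^{\mathrm c})-2A|W-w|$. Taking expectations proves (11).

Let $O$ be an optimal set of size $k$. Apply Proposition 9 to $O$ in the original instance and to $O^{\mathrm c}$ in the exchanged one. Its hypotheses hold because $k/r\ge k\Lambda/r$ and $(n-k)/z'=(n-k)\ln(1/s')/r'$. Thus $\frac12(V^1+V^2)$, each $V^i$, and $Y$ are at least $\alpha\,\mathrm{OPT}_k$ plus $\sigma_1A$, $\sigma_2A$ and $\sigma_3A$, respectively, where
$$\begin{aligned}\sigma_1&:=r-\alpha+(\theta(m)-\alpha)\beta,\\ \sigma_2&:=r-\alpha+(\theta(m-\zeta)-\alpha)\beta,\\ \sigma_3&:=s'+m's-\alpha+(r'-\alpha)\beta.\end{aligned}\tag{12}$$
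The values in Appendix A.1 give the bounds in Table 2. Checking the endpoints of each interval shows that $\sigma_1$, $\sigma_3$ and $\sigma_2+\sigma_3$ are nonnegative. By (9) and (11),
$$\mathbb E[f(S_k)]\ge\alpha\,\mathrm{OPT}_k-50A/\sqrt n.$$
Finally, $A<2B\le2\,\mathrm{OPT}_k$. ∎

The error term is not negligible for small $n$. There we can afford exhaustive search, so an existence proof suffices.

**Proposition 13.** *If $\beta\ge1/2$, there is a distribution over orderings with $\mathbb E[f(S_k)]\ge\alpha\,\mathrm{OPT}_k$ for all $k$.*

*Proof.* Scale so that $A=1$. Let $M^-_u$ and $M^+_u$ be sets of smallest and largest cardinality among those with $f$-value at least $u$. If there is no such set, let both be $\emptyset$. Apply Lemma 5 to the chain $\emptyset\subseteq M\subseteq E$, where $M$ is drawn as follows:

- $M=M^-_u$ with density $\alpha/(u-\beta)$ for $u\in[\beta/\alpha,1+\beta]$;
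- $M=M^+_u$ with density $\alpha/(u-1)$ for $u\in[1/\alpha,1+\beta]$, if this interval is nonempty;
- $M=M^+_{3/2}$ with the remaining probability.

The first two cases have total probability
$$\alpha\ln\frac{\mathrm e-1}\beta+\alpha\bigl(\ln(\beta(\mathrm e-1))\bigr)^+\le\alpha\max\{\ln(2\mathrm e-2),\,2\ln(\mathrm e-1)\}<0.8,$$
so the third has probability at least $0.2$.

Fix $1\le k<n$. Let $\xi:=k/n$ and $v:=\mathrm{OPT}_k\le1+\beta$. For $u\le v$, we have $|M^-_u|\le k\le|M^+_u|$. Interpolating between $M^-_u$ and $E$ puts weight at least $1-\xi$ on $M^-_u$. Interpolating between $\emptyset$ and $M^+_u$ puts weight at least $\xi$ on $M^+_u$. In all other cases, interpolate between $\emptyset$ and $E$. Thus $f(S_k)\ge(1-\xi)X+\xi Y$, where
$$(X,Y):=\begin{cases}(u,\min\{u,1\})&\text{if }M^-_u\text{ is drawn with }u\le v,\\ (\beta,u)&\text{if }M^+_u\text{ is drawn with }u\le v,\\ (\beta,1)&\text{otherwise.}\end{cases}$$

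Integration gives $\mathbb E[X]=\beta+\alpha(v-\beta/\alpha)^+\ge\alpha v$.

The value $Y$ is below $1$ only for draws $M^-_u$ with $u<1$. For these, $u\ge0.79$ and $u-\beta\ge0.29$. The expected shortfall below $1$ is therefore at most $\frac\alpha{0.29}\cdot\frac{0.21^2}2<0.05$.

If $v<3/2$, it follows that $\mathbb E[Y]\ge0.95\ge\alpha v$. If $v\ge3/2$, the draw $M^+_{3/2}$ adds at least $0.1$, so
$$\mathbb E[Y]\ge1+\alpha(v-1/\alpha)^+-0.05+0.1\ge\alpha v.\qquad∎$$

We can now combine the three cases.

*Proof of Theorem 1.* If $\beta\le1/2$, use Proposition 11. If $\beta>1/2$ and $n\ge(100/\varepsilon)^2$, use Proposition 12. By Appendix A.2, both constructions run in polynomial time at an additional loss of $O(\varepsilon)\,\mathrm{OPT}_k$.

In the remaining case, $n$ is bounded in terms of $\varepsilon$. Compute all values $\mathrm{OPT}_k$ by enumeration. Then solve the linear program for a distribution over the $n!$ orderings that satisfies $\mathbb E[f(S_k)]\ge\alpha\,\mathrm{OPT}_k$ for all $k$. It is feasible by Proposition 13.

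In every case, $\mathbb E[f(S_k)]\ge(\alpha-O(\varepsilon))\,\mathrm{OPT}_k$ for all $k$. Rescaling $\varepsilon$ proves the theorem. ∎

## 5 Discussion

Theorem 1 determines the best ratio of randomized polynomial-time algorithms for submodular utilities. The separation between incremental and incremental–decremental maximization shown in [8] for deterministic algorithms disappears in this setting.

Without a bound on the running time, Propositions 11 and 13 give the ratio $\frac{\mathrm e}{\mathrm e-1}$ exactly, and randomization cannot achieve a ratio below $4/3$. The latter follows from the instance of [8] in which $g(S)=h(S)$ equals $n-1$ if $S$ contains a fixed element $e^*$, and $|S|$ otherwise. The element $e^*$ is first with probability at most $1/2$ or last with probability at most $1/2$. So for $k=1$ or $k=n-1$, we have $\mathbb E[f(S_k)]\le(3n-2)/2$, while $\mathrm{OPT}_k=2n-2$. The best ratio between these two bounds remains open.

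It is also open whether the randomized algorithm extends to $\gamma<1$ or can benefit from small curvature. We do not claim that Theorem 2 is tight for general $c$ and $\gamma$. Finally, our running time is exponential in $\mathrm{poly}(1/\varepsilon)$, solely because of the exhaustive search on small ground sets.

## A Appendix

### A.1 Values of the Parameters

The entries below are accurate to within $10^{-5}$, and $\alpha\approx0.63212$. The first six rows show that the three triples are admissible. The remaining rows give Table 2 and the inequality $s-r'\ge0.06$.

| $(r,m,\zeta)$ | $(\alpha,1-\frac2{\mathrm e},0.055)$ | $(0.54,0.375,0.055)$ | $(0.54,0.36,0)$ |
|---|---|---|---|
| $\delta$ | 0.10364 | 0.08500 | 0.10000 |
| $m-\zeta-s^2$ | 0.07391 | 0.10840 | 0.14840 |
| $\psi(m)$ | 0.04790 | 0.05119 | 0.04291 |
| $s(\delta+\zeta/2)$ | 0.04824 | 0.05175 | 0.04600 |
| $\psi(m-\zeta)$ | 0.01727 | 0.02396 | 0.04291 |
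| $s\delta$ | 0.03813 | 0.03910 | 0.04600 |
| $\theta(m)$ | $\alpha$ (exactly) | 0.75120 | 0.73955 |
| $\theta(m-\zeta)$ | $\alpha-0.055$ (exactly) | 0.70849 | 0.73955 |
| $r'$ | 0.30780 | 0.36872 | 0.36872 |
| $s'+m's$ | 0.93200 | 0.89634 | 0.89634 |

### A.2 Implementation with Value Queries

Let $\eta:=\varepsilon A/n^2$. Draw independent copies $R_1,\dots,R_\nu$ of $E(r)$, and replace $h_r$ by
$$\tilde h(X):=\frac1\nu\sum_{i=1}^\nu h(X\cap R_i).$$
This function is monotone and submodular, and it vanishes on $\emptyset$. Each of $\mu_e$ and $\Delta_e$ is the expectation of an efficiently samplable variable in $[0,A]$. The same holds for the numbers $f_0,f_1$ in Proposition 11, with range $[0,2A]$, once the runs are fixed. Replace all of them by sample means, and treat the exchanged instance in the same way.

By Hoeffding's inequality and a union bound, $O\bigl(n^4\varepsilon^{-2}(n+\log\frac1\varepsilon)\bigr)$ samples per estimate suffice to make all errors at most $\eta$ with probability at least $1-\varepsilon$. This includes the errors of $\tilde h$ on all $2^n$ sets. Condition on this event.

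The proof of Lemma 6 allows arbitrary nonnegative, non-decreasing prices. Apart from submodularity and normalization, it uses the definition of $h_r$ only in (2) and in its final identity. The right side of (2) has at most $n$ marginal values, so (2) holds for $\tilde h$ up to $2n\eta$. The final identity holds up to $\eta$.

Each price changes by at most $3\eta$. Hence Proposition 9 holds up to an additive error $O(n\eta)$. The rounding arguments apply to the true function $f$ and are unchanged. In Proposition 11, a wrong comparison of $f_0$ and $f_1$ occurs only if $|f_0-f_1|\le2\eta$, and it then costs at most $2\eta$.

Since $\mathrm{OPT}_k\ge A/n$, the total error is $O(\varepsilon)\,\mathrm{OPT}_k$ for every $k\ge1$. As $f\ge0$, the event that an estimate fails costs at most a further factor $1-\varepsilon$. All remaining steps take polynomial time.
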